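# Fitting Flats in the Maximum Norm: The Approximation Threshold Tends to Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in a normed space $\mathbb R^d$, where $d$ is part of the input, we seek a $k$-dimensional flat that minimizes the largest distance to a point. In the Euclidean norm this problem has a linear-time approximation scheme for every fixed $k$. We determine how much of this survives in the maximum norm, where the problem is the affine form of entrywise $\ell_\infty$ low-rank approximation.

We compute a $(3-\frac{2}{k+2}+\varepsilon)$-approximation with $nd\cdot\exp((2/\varepsilon)^{O(k)})$ arithmetic operations. Our main result is that the constant 3 is optimal: for some $c>0$ and every sufficiently large fixed $k$, approximation within $3-k^{-c}$ is NP-hard. A doubly exponential dependence on $k$ is necessary as well. Under the Exponential Time Hypothesis, even the ratio $O(k^c)$ cannot be achieved in time $2^{2^{k^c}}$ times a polynomial. Given subroutines for two convex problems, the algorithm achieves ratio $3+\varepsilon$ in every norm.

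## 1 Introduction

Fix a norm on $\mathbb R^d$ and a set $P$ of $n$ points. For a flat $\mathcal F$, write $\mathcal{RD}(\mathcal F,P)=\max_{p\in P}\operatorname{dist}(\mathcal F,p)$. The smallest such value over all $k$-flats is the *$k$-flat radius* $R_k^{opt}(P)$. Gritzmann and Klee [GK93] studied the complexity of these radii in normed spaces. We think of $k\ge1$ as small, and of $n$ and $d$ as large.

In the Euclidean norm, Har-Peled and Varadarajan [HV04] compute a $(1+\varepsilon)$-approximation in time $nd\cdot\exp(e^{O(k^2)}/\varepsilon^{2k+3})$. Panigrahy [Pan04] improved the dependence on $\varepsilon$. The lesson drawn in [HV04] is that the cost of fitting a flat is governed by the dimension of the flat. We ask to what extent this is a property of flats, and to what extent it is a property of the Euclidean norm.

The natural test case is $\ell_\infty$, into which every norm embeds almost isometrically. For linear subspaces, with the points as the rows of a matrix $A$, the problem is to compute
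$$\operatorname{err}_k(A)=\min_{\operatorname{rank}B\le k}\ \max_{i,j}|A_{ij}-B_{ij}| .$$
This is low-rank approximation in the Chebyshev norm. It is inverse to the approximate rank studied in [ALSV13].

Chierichetti et al. [CGK+17] approximate $\operatorname{err}_k$ within a factor $O(k)$ by trying all sets of $k$ columns, and that analysis is tight [DWZ+19]. Woodruff and Yasuda [WY23] obtain a factor $O(\sqrt k)$ with a logarithmic increase in the rank. For entrywise $\ell_p$ error and fixed $k$, Ban et al. [BBB+19] give an approximation scheme when $p<2$, and a $(3+\varepsilon)$-approximation for each fixed finite $p>2$.

Turning to lower bounds, Gillis and Shitov [GS19] show that computing $\operatorname{err}_1$ exactly is NP-hard. Hardness of approximation at constant rank is known for matrix completion, in which some entries are left unspecified [HMRW14, CH25]. For $\operatorname{err}_k$ we know of no published ratio independent of $k$, and of no tight lower bound.

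We prove the following. Each statement holds for $\operatorname{err}_k$ as well as for $R_k^{opt}$, and $c>0$ is an absolute constant.

- **Ratio three in linear time.** In Section 3 we approximate the $k$-flat radius in $\ell_\infty^d$ within $3-\frac2{k+2}+\varepsilon$, using $nd\cdot\exp((2/\varepsilon)^{O(k)})$ arithmetic operations. In an arbitrary norm, given subroutines for two convex problems, the ratio is $3+\varepsilon$.

- **Three is optimal.** For every sufficiently large fixed $k$, it is NP-hard to approximate the $k$-flat radius in $\ell_\infty^d$ within $3-k^{-c}$ (Theorem 5.5). So if $\mathrm P\ne\mathrm{NP}$, then 3 is exactly the smallest constant achievable in polynomial time for every fixed $k$.

- **Doubly exponential time is necessary.** Suppose $k$ is part of the input. Under the Exponential Time Hypothesis [IP01], no algorithm achieves ratio $O(k^c)$ in $\ell_\infty^d$ in time $2^{2^{k^c}}$ times a polynomial. No polynomial-time algorithm achieves this ratio unless NP has quasi-polynomial algorithms (Theorem 5.7).

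The lower bounds are our main contribution. Their difficulty is that a matrix has no unspecified entries. One would like to force the rows to choose among a few "label vectors", by adding columns of huge magnitude. But the entries of such columns would reveal the intended labels. The gadgets must therefore live at the scale of the allowed error, and a solution can distort them substantially and nonlinearly.

Our instance is block diagonal. One block encodes a constraint satisfaction problem. The other is the table of a bilinear form $x^TW^{-1}y$ on $\mathbb R^k$, and by itself it uses up nearly all $k$ dimensions. In Section 4 we show that any approximation of the first block must then have, essentially, the form $UWV^T$, where the rows of $U$ and $V$ are short combinations of label vectors. The key step is that the bilinear part of a bounded low-rank distortion has small trace norm. We prove this by the method of Pisier's inequality [Pis89].

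## 2 Preliminaries

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 Normed Spaces

**Lemma 2.1** *Let $V$ be a subspace, and let $e_1,\dots,e_m$ be unit vectors such that each $e_i$ is at distance 1 from $V+\operatorname{span}(e_1,\dots,e_{i-1})$. If $z=z'+\sum_i z_ie_i$ with $z'\in V$, then $\sum_i|z_i|\le(2^m-1)\|z\|$ and $\|z'\|\le2^m\|z\|$.*

*Proof:* The distance of $z$ from $V+\operatorname{span}(e_1,\dots,e_{m-1})$ is $|z_m|$. Hence $|z_m|\le\|z\|$ and $\|z-z_me_m\|\le2\|z\|$. Now use induction. ∎

**Lemma 2.2** *Let $\Omega\subset\mathbb R^m$ be a convex body symmetric about the origin, let $0<\varepsilon\le1$, and let $u\notin(1+\varepsilon)\Omega$. Then $\operatorname{vol}\operatorname{conv}(\Omega\cup\{u\})\ge(1+(\varepsilon/3)^m)\operatorname{vol}\Omega$.*

*Proof:* Put $\tau=\varepsilon/3$. The hull contains $(1-\tau)u+\tau\Omega$. This set is disjoint from $\Omega$, because $(1-\tau)(1+\varepsilon)\ge1+\tau$. ∎

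### 2.2 Matrices

We write $\|X\|_{\max}$, $\|X\|_{op}$, $\|X\|_F$ and $\|X\|_{tr}$ for the largest absolute entry and for the operator, Frobenius and trace norms. None of them increases on passing to a submatrix. The trace norm is dual to the operator norm under the entrywise inner product, and it is at most the sum of the Euclidean lengths of the rows. Also, $\|XY\|_{tr}$ is at most each of $\|X\|_{tr}\|Y\|_{op}$, $\|X\|_{op}\|Y\|_{tr}$ and $\|X\|_F\|Y\|_F$.

**Lemma 2.3**

*(i) For $\theta>0$, every matrix $X$ is a sum $X'+X''$ with $\|X'\|_{op}\le\theta$ and $\operatorname{rank}X''\le\|X\|_{tr}/\theta$.*

*(ii) If $X=X'+X''$ and $\operatorname{rank}X''\le r$, then $\|X\|_{tr}\le\|X'\|_{tr}+\sqrt r\,\|X\|_F$.*

*(iii) If $X_4$ is an invertible $k\times k$ matrix, then $\begin{pmatrix}X_1&X_2\\X_3&X_4\end{pmatrix}$ has rank $k+\operatorname{rank}(X_1-X_2X_4^{-1}X_3)$.*

*Proof:* For (i), split the singular values at $\theta$. For (ii), let $\Pi$ be the orthogonal projection onto the column space of $X''$. Then $X=(\mathrm{Id}-\Pi)X'+\Pi X$, and $\|\Pi\|_F\le\sqrt r$. Part (iii) is block elimination. ∎

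## 3 Minimum Radius $k$-flat

In this section the norm is arbitrary, $k<d$, $0<\varepsilon\le1$, and $R=R_k^{opt}(P)$. We follow the outline of [HV04]: start from a greedy flat, examine farthest points, and ask an oracle for a few bits in each iteration. The factor 3 comes from the triangle inequality, as it does in [BBB+19].

### 3.1 A Coordinate System

Translate $P$ so that it contains the origin, and let $V_0=\{0\}$. For $i=1,\dots,k+1$, let $p_i\in P$ be farthest from $V_{i-1}$, at distance $a_i$. Let $b_i$ be $p_i$ minus a nearest point of $V_{i-1}$, and let $V_i=\operatorname{span}(b_1,\dots,b_i)$. If some $a_i$ is zero, we have found an exact solution. Otherwise $a_1\ge\dots\ge a_{k+1}\ge R>0$.

For $p\in P$, let $c(p)\in\mathbb R^k$ be the coefficients, in the basis $b_1,\dots,b_k$, of a point of $V_k$ nearest to $p$. Put $b_0=0$ and $\kappa=8^{k+2}$. A matrix $\phi$ with columns $\phi_0,\dots,\phi_k\in\mathbb R^d$ represents the flat $\{\phi\cdot(1,x):x\in\mathbb R^k\}$.

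**Lemma 3.1** *We have $a_{k+1}\le\kappa R$, and $\|c(p)\|_1\le2^{k+1}$ for all $p\in P$. Moreover, there is a matrix $\phi^*$ such that*

*(i) $\|\phi_i^*-b_i\|\le2\kappa R$ for $0\le i\le k$;*

*(ii) for each $p\in P$ there is $x\in\mathbb R^k$ with $|x_i|\le\kappa^3R/a_i$ for all $i$, and $\|p-\phi^*\cdot(1,c(p)+x)\|\le R$.*

*Proof:* Let $j\le k$, and let $\sum_{i\le j}c_ib_i$ be a point of $V_j$ nearest to $p\in P$. Then
$$|c_i|a_i=\operatorname{dist}\Big(V_{i-1},\sum_{l\le i}c_lb_l\Big)\le a_i+a_{j+1}+\sum_{l>i}|c_l|a_l\le a_i\Big(2+\sum_{l>i}|c_l|\Big).$$
So $|c_i|\le2^{j-i+1}$, which gives the bound on $c(p)$.

Write an optimal flat as $o+V$, where $\|o\|\le R$ and $V$ is a $k$-dimensional subspace. Every point of $P$ is within $2R$ of $V$. We have $b_i=p_i-\sum_{l<i}c_lb_l$ with $|c_l|\le2^{i-l}$, so by induction
$$\operatorname{dist}(V,b_i)\le2R+\sum_{1\le l<i}2^{i-l}4^lR\le4^iR.$$

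Let $m$ be the number of indices $i\le k+1$ with $a_i>\kappa R$. For $i\le m$, choose $e_i\in V$ within $4^iR/a_i\le2^{-k-2}$ of $b_i/a_i$. Lemma 2.1, applied to the vectors $b_i/a_i$, gives
$$\Big\|\sum_{i\le m}z_ie_i\Big\|\ge(2^{-k-1}-2^{-k-2})\sum_{i\le m}|z_i|.$$
Thus $e_1,\dots,e_m$ are independent. Hence $m\le k$, that is, $a_{k+1}\le\kappa R$.

Complete them to a basis of $V$ with unit vectors $e_{m+1},\dots,e_k$, each at distance 1 from the span of its predecessors. By Lemma 2.1 and the last display, every $z=\sum z_ie_i$ satisfies $\sum|z_i|\le\kappa\|z\|$.

Set $\phi_0^*=o$ and $\phi_i^*=a_ie_i$. Then (i) holds; for $i>m$ this is because both $\phi_i^*$ and $b_i$ have length $a_i\le\kappa R$. For (ii), write a point $p'$ of $o+V$ nearest to $p$ as $\phi^*\cdot(1,c(p)+x)$. Then
$$\Big\|\sum_ix_ia_ie_i\Big\|=\|p'-\phi^*\cdot(1,c(p))\|\le R+a_{k+1}+R+2\kappa R\|c(p)\|_1\le\kappa^2R,$$
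and so $|x_i|a_i\le\kappa^3R$. ∎

### 3.2 The Algorithm

The oracle first supplies a number $r\le a_{k+1}$ with $R\le r\le(1+\varepsilon)R$. It is one of $O(k/\varepsilon)$ numbers of the form $a_{k+1}(1+\varepsilon)^{-j}$. Put $\bar r=(1+\varepsilon)r$.

In Lemma 3.1(ii), round each $x_i$ toward zero to a multiple of $\varepsilon r/(3k\kappa a_i)$. Call the resulting vector $u(p)=(1,c(p)+x)$ the *address* of $p$. Since $\|\phi_i^*\|\le3\kappa a_i$ for $i\ge1$, we have
$$\|p-\phi^*u(p)\|\le\bar r\qquad\text{and}\qquad\|u(p)\|_1\le\kappa^4 .$$
Given $p$, the oracle can specify $u(p)$ with $O(k^2+k\log\frac1\varepsilon)$ bits.

For a set $S\subseteq P$ of points whose addresses are known, define the convex set
$$\mathcal K(S)=\big\{\phi:\ \|\phi_i-b_i\|\le2\kappa r\text{ for }0\le i\le k,\quad\|\phi u(s)-s\|\le\bar r\text{ for }s\in S\big\}.$$
It contains $\phi^*$. For $1\le\lambda\le2$, call $\phi\in\mathcal K(S)$ *$\lambda$-central* if $\|(\phi-\psi)u(s)\|\le\lambda\bar r$ for all $\psi\in\mathcal K(S)$ and $s\in S$. Every member of $\mathcal K(S)$ is 2-central.

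Start with $S=\emptyset$, and perform
$$\mathbf I=1+\big\lfloor(3/\varepsilon)^{k+1}(k+1)\log(4\kappa^5)\big\rfloor$$
iterations. In each, compute a $\lambda$-central $\phi\in\mathcal K(S)$, and find the point $p\in P$ farthest from its flat. Obtain $u(p)$ from the oracle, and add $p$ to $S$. Finally, return the best flat seen.

**Proof of Correctness.** Let $\Omega\subset\mathbb R^{k+1}$ be the convex hull of the vectors $\pm u(s)$, for $s\in S$, together with the $\ell_1$-ball of radius $1/(4\kappa)$. The columns of $\phi-\phi^*$ have length at most $4\kappa r$. Together with centrality, this gives $\|(\phi-\phi^*)z\|\le\lambda\bar r$ for all $z\in\Omega$.

If the farthest point $p$ has $u(p)\in(1+\varepsilon)\Omega$, then the current flat has radius at most
$$\|p-\phi u(p)\|\le\bar r+(1+\varepsilon)\lambda\bar r\le(1+\lambda)(1+\varepsilon)^3R.$$
Otherwise, by Lemma 2.2, adding $p$ to $S$ increases $\log\operatorname{vol}\Omega$ by at least $(\varepsilon/3)^{k+1}$. Since $\Omega$ stays inside the $\ell_1$-ball of radius $\kappa^4$, this cannot happen $\mathbf I$ times.

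**The Maximum Norm.** In $\ell_\infty^d$, the constraints on different rows of $\phi$ are independent. So $\mathcal K(S)$ is a product of $d$ polytopes in $\mathbb R^{k+1}$. On each of them, the function $\langle\cdot,u(s)\rangle$ ranges over an interval of length at most $2\bar r$.

By Minkowski's centroid inequality, the value of a linear function at the centroid differs from each endpoint of its range by at most $\frac{k+1}{k+2}$ times the length of the range. Hence a $\lambda$-central matrix exists with $\lambda=2-\frac2{k+2}$. To find one of its rows, compute the $2|S|$ endpoints, and then solve one feasibility problem. These are linear programs in $k+1$ variables. A nearest point on a $k$-flat is found by a linear program with $k+1$ variables and $2d$ constraints. Each of these programs takes time $\exp(2^{O(k)})$ per constraint [Meg84].

**Removing the Oracle.** The oracle supplies $(2/\varepsilon)^{O(k)}$ bits in total. We run the algorithm on every string of this length, and abandon a run if $\mathcal K(S)$ becomes empty.

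To fit a linear subspace, omit the translation, the vector $o$, the column $\phi_0$ and the first coordinate of each address. The proof is otherwise unchanged. After rescaling $\varepsilon$ we obtain:

**Theorem 3.2** *For $n$ points in $\ell_\infty^d$, a $k$-flat of radius at most $(3-\frac2{k+2}+\varepsilon)R_k^{opt}(P)$ can be computed deterministically with $nd\cdot\exp((2/\varepsilon)^{O(k)})$ arithmetic operations. The same holds for rank-$k$ approximation and $\operatorname{err}_k$.*

*In an arbitrary norm, ratio $3+\varepsilon$ is achieved in $\exp((2/\varepsilon)^{O(k)})$ rounds. Each round consists of $n$ nearest-point computations on a flat and at most one convex feasibility problem $\mathcal K(S)$.*

## 4 Rigidity

### 4.1 Probes

Divide the coordinates of $\mathbb R^k$ into *cells* of $q$ coordinates each. Write $u[\alpha]$ for the part of $u$ in the cell $\alpha$. We use the pair of dual norms
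$$\|u\|_{1,\infty}=\sum_\alpha\|u[\alpha]\|_\infty,\qquad\|y\|_{\infty,1}=\max_\alpha\|y[\alpha]\|_1 .$$
For the threshold 3 we need only $q=1$, where these are the $\ell_1$ and $\ell_\infty$ norms.

**Definition 4.1** A *probe* is a vector in $\{0,\pm1\}^k$ with at most one nonzero entry in each cell. Let $Z$ be the matrix whose columns are all the probes. For a matrix $M$ and an invertible $k\times k$ matrix $W$, let
$$A(M,W)=\begin{pmatrix}M&0\\0&Z^TW^{-1}Z\end{pmatrix}.$$

**Lemma 4.2** *If all rows of $U$ and $V$ have $\|\cdot\|_{1,\infty}$-norm at most 1, then $\operatorname{err}_k(A(M,W))\le\max(1,\|M-UWV^T\|_{\max})$.*

*Proof:* Use the matrix
$$\begin{pmatrix}UW\\Z^T\end{pmatrix}W^{-1}\begin{pmatrix}WV^T&Z\end{pmatrix}=\begin{pmatrix}UWV^T&UZ\\Z^TV^T&Z^TW^{-1}Z\end{pmatrix}.\qquad∎$$

The rest of this section proves an approximate converse.

### 4.2 Lifting

For $y\ne0$, draw a random probe as follows. Independently in each cell, select the coordinate $a$ with probability $|y_a|/\|y\|_{\infty,1}$, and give it the sign of $y_a$. With the remaining probability, select no coordinate. Let $\nu(y)$ be $\|y\|_{\infty,1}$ times the vector of probabilities of the probes, and let $\nu(0)=0$. Then $\nu$ is continuous, $Z\nu(y)=y$, and $\|\nu(y)\|_1=\|y\|_{\infty,1}$.

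For a $k\times b$ matrix $Y$ and a standard Gaussian vector $g\in\mathbb R^b$, define
$$Y^\uparrow=\mathbb E\big[\nu(Yg)\,g^T\big],\qquad\ell(Y)=\big(\mathbb E\|Yg\|_{\infty,1}^2\big)^{1/2}.$$
Note that $ZY^\uparrow=Y$. The largest square of $k$ standard normal variables has mean $O(\log2k)$, whatever their correlations. Therefore, writing $Y_a$ for row $a$ of $Y$,
$$\ell(Y)\le O(\sqrt{\log2k})\cdot\max_\alpha\sum_{a\in\alpha}\|Y_a\|_2 .\tag{1}$$

**Lemma 4.3** *Let $X$ and $Y$ be matrices with $k$ rows.*

*(i) For every vector $f$ indexed by the probes, $\|f^TY^\uparrow\|_2\le\|f\|_\infty\,\ell(Y)$.*

*(ii) For every matrix $E$ indexed by the probes and of rank at most $r$, where $r\ge1$,*
$$\|(X^\uparrow)^TE\,Y^\uparrow\|_{tr}\le4\lceil\log2r\rceil\,\|E\|_{\max}\,\ell(X)\,\ell(Y).$$

*Proof:* (i) Apply Bessel's inequality to the function $f^T\nu(Yg)$ and the orthonormal functions $g_1,\dots,g_b$.

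(ii) The argument is modeled on Pisier's logarithmic bound for the Gaussian projection [Pis89]. By adding zero columns, we may assume that $X$ and $Y$ have the same size. Put $\Gamma=\|E\|_{\max}\ell(X)\ell(Y)$ and $e(g,g')=\nu(Xg)^TE\,\nu(Yg')$. Then
$$|e(g,g')|\le\|E\|_{\max}\|Xg\|_{\infty,1}\|Yg'\|_{\infty,1}.\tag{2}$$
For independent $g$ and $g'$, the kernel $e$ has $L_2$-norm at most $\Gamma$ and rank at most $r$. Its singular value decomposition is $e(g,g')=\sum_{l\le r}s_l\varphi_l(g)\psi_l(g')$, where $\varphi_l,\psi_l$ have unit $L_2$-norm, $s_l\ge0$, and $\sum s_l\le\sqrt r\,\Gamma$.

Fix a matrix $\Xi$ with $\|\Xi\|_{op}\le1$. For $|\rho|\le1/2$, let $g,g'$ be jointly Gaussian standard vectors with $\mathbb E[gg'^T]=\rho\,\Xi$, and put $h(\rho)=\mathbb E\,e(g,g')$. By (2) and the Cauchy–Schwarz inequality, $|h(\rho)|\le\Gamma$.

Choose orthonormal coordinates for $g$ and $g'$ in which $\Xi$ is diagonal, with entries $t_i\in[0,1]$. Expanding in orthonormal Hermite polynomials, indexed by multi-indices $\mu$, gives
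$$h(\rho)=\sum_ls_l\sum_\mu\rho^{|\mu|}\,t^\mu\,\widehat{\varphi_l}(\mu)\,\widehat{\psi_l}(\mu)=\sum_{j\ge0}h_j\rho^j .$$
Here $\sum_j|h_j|\le\sqrt r\,\Gamma$ and $h_1=\langle\Xi,(X^\uparrow)^TEY^\uparrow\rangle$.

Truncate the series at degree $D=\lceil\log2r\rceil$. On $[-\frac12,\frac12]$ the tail is at most $\Gamma$, so the resulting polynomial is bounded there by $2\Gamma$. Bernstein's inequality states that a polynomial of degree $D$ bounded by 1 on $[-1,1]$ has derivative at most $D$ in absolute value at 0. It gives $|h_1|\le4D\Gamma$. Now maximize over $\Xi$. ∎

For a set $S$ of columns of $Y$, let $Y_S$ denote the corresponding submatrix.

**Lemma 4.4** *Suppose that the columns $y_i$ of $Y$ satisfy $\|y_i\|_{\infty,1}\le1$, and that $\|Y\|_{op}\le K$, where $K\ge1$. Then the columns can be partitioned into at most $m=\lceil q^2K^2\rceil$ sets $S$, each with $\ell(Y_S)=O(\log^{3/2}(2km))$.*

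*Proof:* Assign each column independently to a uniformly random one of $m$ sets. Fix a cell $\alpha$ and one of the sets $S$. Put $w_i=\min(1,q\|y_i[\alpha]\|_2^2)$ and $\Phi=\sum_{i\in S}w_i$.

Every row of $Y$ has length at most $K$, so $\sum_iw_i\le q^2K^2\le m$. Hence $\mathbb E\,e^\Phi\le e^{e-1}$, and $\Phi>2+\ln(km)$ has probability less than $1/(km)$. So for some assignment, $\Phi\le2+\ln(km)$ for all $\alpha$ and $S$.

Now consider the sum of the lengths of the $q$ rows of $Y_S$ in the cell $\alpha$. Each column with $w_i=1$ adds at most $\|y_i[\alpha]\|_1\le1$ to this sum. By Cauchy–Schwarz, the other columns together contribute at most $\sqrt\Phi$. So the sum is at most $\Phi+\sqrt\Phi$, and (1) applies. ∎

### 4.3 The Converse

**Theorem 4.5** *There is an absolute constant $c_0$ with the following property. Let $Q\ge2$ and $N\ge Q^{c_0}$. Suppose that*
$$1\le C\le Q,\quad q\le Q,\quad k\le QN,\quad\|M\|_{\max},\|W\|_{\max}\le Q,\quad\|W\|_{op}\le Q\sqrt N.$$
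*Suppose that the rows of $M$, and likewise its columns, are partitioned into groups of size $N$. Let $B$ satisfy $\operatorname{rank}B\le k+\sqrt k$ and $\|A(M,W)-B\|_{\max}\le C$. Put $\beta=C\log^2N$.*

*Then each row group $I$ has a subset $I'$, and each column group $J$ has a subset $J'$, all of size at least $N/2$, and there are vectors $u_i$ $(i\in I')$ and $v_j$ $(j\in J')$ of $\|\cdot\|_{1,\infty}$-norm at most $\beta$, such that for every pair $I,J$,*
$$\big\|\,(B_{ij}-u_i^TWv_j)_{i\in I',\,j\in J'}\big\|_{tr}\le N^{3/2-1/50}.$$

*Proof:* The notation $\tilde O$ hides factors $(Q\log N)^{O(1)}$, with absolute exponents. By taking $c_0$ large, we can make such a factor smaller than any fixed positive power of $N$. Set $K=N^{1/16}$ and $\theta=N^{-1/8}$. Write
$$B=\begin{pmatrix}B_{00}&B_{01}\\B_{10}&Z^TW^{-1}Z+E\end{pmatrix}.$$
The entries of $B_{01}$, $B_{10}$ and $E$ are at most $C$ in absolute value, and $\operatorname{rank}E\le3k$.

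*Step 1: linearization.* Let $\mathrm{Id}$ be the $k\times k$ identity. By (1), $\ell(\mathrm{Id})=\tilde O(1)$. Define
$$\widehat U=B_{01}\mathrm{Id}^\uparrow,\qquad\widehat V=B_{10}^T\mathrm{Id}^\uparrow,\qquad E_Y=(\mathrm{Id}^\uparrow)^TE\,Y^\uparrow .$$
By Lemma 4.3(i), the rows of $\widehat U$ and $\widehat V$ have length $\tilde O(1)$.

Let $Y$ be any matrix with $\ell(Y)=\tilde O(1)$. By Lemma 4.3(ii), $\|E_Y\|_{tr}=\tilde O(1)$. So Lemma 2.3(i), with threshold $\theta/(Q\sqrt N)$, gives a decomposition
$$E_Y=E_Y'+E_Y'',\qquad\|WE_Y'\|_{op}\le\theta,\qquad\operatorname{rank}E_Y''=\tilde O(N^{5/8}).$$
In particular $W^{-1}+E'_{\mathrm{Id}}$ is invertible. Its inverse is $(\mathrm{Id}+WE'_{\mathrm{Id}})^{-1}W=(\mathrm{Id}+\Theta)W$, where $\|\Theta\|_{op}\le2\theta\le1$.

The two matrices
$$\begin{pmatrix}B_{00}&\widehat U\\\widehat V^T&W^{-1}+E_{\mathrm{Id}}\end{pmatrix},\qquad\begin{pmatrix}B_{01}Y^\uparrow&\widehat U\\W^{-1}Y+E_Y&W^{-1}+E_{\mathrm{Id}}\end{pmatrix}$$
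are obtained from $B$ by taking linear combinations of rows and of columns. Hence they have rank at most $k+\sqrt k$. Subtract $E''_{\mathrm{Id}}$ and $E''_Y$ from the corresponding blocks, and apply Lemma 2.3(iii). This gives
$$\operatorname{rank}\big(B_{00}-\widehat U(\mathrm{Id}+\Theta)W\widehat V^T\big)=\tilde O(N^{5/8}),\tag{3}$$
$$\operatorname{rank}\big(B_{01}Y^\uparrow-\widehat U(\mathrm{Id}+\Theta)(Y+WE_Y')\big)=\tilde O(N^{5/8}).\tag{4}$$

*Step 2: short representations.* Fix a row group $I$, and let $\widehat U_I$ consist of the corresponding rows of $\widehat U$. Let $Y$ be any matrix with columns $y_i$, for $i\in I$, such that $\|y_i\|_{\infty,1}\le1$ and $\|Y\|_{op}\le K$. We claim that
$$\operatorname{tr}(\widehat U_IY)\le\beta N/2.\tag{5}$$

By Lemma 4.4, partition $I$ into $\tilde O(K^2)$ sets $S$ with $\ell(Y_S)=O(\log^{3/2}N)$. For one such $S$, let $F_S$ be the square matrix formed by the rows $S$ of $B_{01}(Y_S)^\uparrow$. By Lemma 4.3(i), each row of $F_S$ has length at most $C\ell(Y_S)$.

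Put $X_S=F_S-\widehat U_SY_S$. Then $\|X_S\|_F=\tilde O(K\sqrt{|S|})$. By (4), $X_S$ differs by a matrix of rank $\tilde O(N^{5/8})$ from
$$\widehat U_S\big(\Theta Y_S+(\mathrm{Id}+\Theta)WE'_{Y_S}\big).$$
The factor in parentheses has operator norm at most $4\theta K$, and $\|\widehat U_S\|_{tr}=\tilde O(|S|)$. So by Lemma 2.3(ii),
$$|\operatorname{tr}X_S|\le\|X_S\|_{tr}=\tilde O\big(\theta K|S|+N^{5/16}K\sqrt{|S|}\big).$$
We have $\sum_S\sqrt{|S|}=\tilde O(K\sqrt N)$. Summing over $S$ therefore gives
$$\operatorname{tr}(\widehat U_IY)=\sum_S(\operatorname{tr}F_S-\operatorname{tr}X_S)\le O(CN\log^{3/2}N)+\tilde O(N^{15/16}).$$
This proves (5) when $c_0$ is large.

Now consider the following norm on $N\times k$ matrices, where $u_i$ denotes row $i$ of $U$:
$$X\longmapsto\min_{X=U+D}\Big(\sum_i\|u_i\|_{1,\infty}+K\|D\|_{tr}\Big).$$
Its dual unit ball is the intersection of the dual unit balls of the two summands. This is exactly the set of matrices $Y$ allowed in (5). Hence
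$$\widehat U_I=U+D,\qquad\sum_{i\in I}\|u_i\|_{1,\infty}\le\beta N/2,\qquad\|D\|_{tr}=\tilde O(N^{15/16}).$$
Let $I'=\{i\in I:\|u_i\|_{1,\infty}\le\beta\}$. Then $|I'|\ge N/2$.

The hypotheses are symmetric under transposition. So for each column group $J$ we likewise obtain $\widehat V_J=V+D'$ and a set $J'$.

*Step 3: a pair of groups.* Restrict all matrices to the indices in $I'$ and $J'$. Put $X=B_{00}-UWV^T$. Its entries are $\tilde O(1)$, so $\|X\|_F=\tilde O(N)$. By (3), $X$ differs by a matrix of rank $\tilde O(N^{5/8})$ from
$$\widehat U\Theta W\widehat V^T+DW\widehat V^T+UWD'^T .$$

The first term has trace norm at most $\|\widehat U\|_F\|\Theta W\|_{op}\|\widehat V\|_F=\tilde O(\theta N^{3/2})$.

For the other two terms, split $D$ and $D'$ by Lemma 2.3(i), with threshold $N^{-1/48}$. The low-rank parts have rank $\tilde O(N^{1-1/24})$. Since $\|\widehat V\|_{tr}$ and $\|U\|_{tr}$ are $\tilde O(N)$, the remaining parts contribute trace norm $\tilde O(N^{3/2-1/48})$.

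Lemma 2.3(ii) now gives $\|X\|_{tr}=\tilde O(N^{3/2-1/48})$. This is at most $N^{3/2-1/50}$ when $c_0$ is large. ∎

## 5 Lower Bounds

### 5.1 Preliminaries

A *typed game* consists of a bipartite graph, a type in $[T]$ for each vertex, and relations $\pi_{st}\subseteq[L]\times[L]$ for $s,t\in[T]$. We require that the neighbors of any one vertex have distinct types. A labeling assigns an element of $[L]$ to each vertex. It satisfies an edge, whose left and right ends have types $s$ and $t$, if the pair of labels lies in $\pi_{st}$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Lemma 5.1** *For $0<\sigma\le1/2$, a 3CNF formula of size $n_0$ can be transformed, in time $n_0^{O(\log1/\sigma)}$, into a typed game with $T,L\le\sigma^{-O(1)}$. The value is 1 if the formula is satisfiable, and at most $\sigma$ otherwise.*

*Proof:* The PCP theorem [ALM+98], in its bounded-occurrence form [Fei98], gives a polynomial-size bipartite graph of bounded degree, with a constraint over a bounded alphabet on each edge. The value is 1 for satisfiable formulas, and at most an absolute constant less than 1 otherwise.

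Color the vertices with $O(1)$ colors, so that vertices with a common neighbor get different colors. Let the type of a vertex record its color and, for each color, the constraint leading to its neighbor of that color, if there is one. There are $O(1)$ types, and the types of the ends of an edge determine its constraint.

By the parallel repetition theorem [Raz98], the $j$-fold product has value 1 in the first case and at most $2^{-\Omega(j)}$ in the second. With tuples of types as its types, the product is again a typed game. Take $j=O(\log1/\sigma)$. ∎

The next lemma will prevent a vertex from using the labels of another type.

**Lemma 5.2** *If $N\ge T$ and $N$ exceeds an absolute constant, then there are matrices $H^{st}\in\{\pm1\}^{N\times N}$, for $s,t\in[T]$, such that*

*(i) $\|H^{st}\|_{op}\le8\sqrt N$;*

*(ii) $|\langle H^{st},XH^{s't'}Y^T\rangle|\le N^{7/4}$ whenever $(s,t)\ne(s',t')$ and all rows of the $N\times N$ matrices $X,Y$ have $\ell_1$-norm at most 1.*

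*They can be found in time $2^{O(T^2N^2)}$.*

*Proof:* Choose all signs independently at random. The unit sphere has a $\frac14$-net of size $9^N$, and $\|H\|_{op}$ is at most twice the maximum of $x^THy$ over the net. By Hoeffding's inequality, (i) fails with probability at most $T^281^Ne^{-8N}$.

By bilinearity, it suffices to check (ii) when each row of $X$ and $Y$ is a signed coordinate vector. For such a choice, and conditionally on $H^{s't'}$, the inner product is a sum of $N^2$ independent signs. So (ii) fails with probability at most $2T^4(2N)^{2N}e^{-N^{3/2}/2}$.

The two probabilities sum to less than 1. Exhaustive search finds the matrices. ∎

### 5.2 The Reduction

The entries of the matrix that correspond to non-edges must be filled in without knowing the labels. We have two ways of doing so, and the following definition covers both.

**Definition 5.3** A *tagging* of a typed game, of length $q$ and strength $\Lambda\ge2$, consists of

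- a number $\mu\in[0,1]$;
- a vector $\xi_x\in[-1,1]^q$ for each vertex $x$;
- nonnegative $q\times q$ matrices $G^{st}$, for $s,t\in[T]$, each with entries summing to 1.

For every left vertex $x$ of type $s$ and right vertex $y$ of type $t$, we require that $\xi_x^TG^{st}\xi_y=1$ if $xy$ is an edge, and that $|\Lambda\,\xi_x^TG^{st}\xi_y-\mu|\le1$ otherwise.

Fix a typed game, a tagging, and $0<\delta\le1$. Put $Q=9TLq\Lambda$. Take an integer $N\ge(Q/\delta)^{c_1}$, where $c_1\ge c_0$ is a sufficiently large absolute constant. Take matrices $H^{st}$ from Lemma 5.2.

**The matrix $W$.** There is one cell for each triple $(s,a,i)\in[T]\times[L]\times[N]$. We also allow up to $TL$ dummy cells. Thus $k$ can be any multiple of $q$ between $TLNq$ and $TL(N+1)q$.

Let $W_0$ be the $k\times k$ matrix whose block at the cells $(s,a,i)$ and $(t,b,j)$ is
$$\Lambda\,H^{st}_{ij}\,G^{st}\qquad\text{if }(a,b)\in\pi_{st}.$$
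All its other blocks are zero. Apart from the dummy cells, $W_0$ is a $TL\times TL$ array of matrices of operator norm at most $8\Lambda\sqrt N$. So $\|W_0\|_{op}\le8TL\Lambda\sqrt N$.

Let $W=W_0+\eta\,\mathrm{Id}$, where $\eta$ is chosen from the $k+1$ numbers $1/(jqN)$, $j\in[k+1]$, so that $W$ is invertible. Then for all $u,v$,
$$|u^T(W-W_0)v|\le\|u\|_{1,\infty}\|v\|_{1,\infty}/N.\tag{6}$$

**The matrix $M$.** Each left vertex $x$ has a group of rows $(x,i)$, and each right vertex $y$ has a group of columns $(y,j)$, where $i,j\in[N]$. If $x$ and $y$ have types $s$ and $t$, set
$$M_{(x,i),(y,j)}=\begin{cases}(\Lambda+1)\,H^{st}_{ij}&\text{if $xy$ is an edge,}\\ \mu\,H^{st}_{ij}&\text{otherwise.}\end{cases}$$

The instance is $A=A(M,W)$. It has at most $3^k$ probes. For the two taggings used below, $A$ is rational and can be written down in time $2^{k^{O(1)}}$ times a polynomial in the size of the game.

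**Lemma 5.4**

*(i) If the game has value 1, then $\operatorname{err}_k(A)\le1+1/N$.*

*(ii) If some $B$ of rank at most $k+\sqrt k$ has $\|A-B\|_{\max}\le\Lambda+1-\delta$, then the game has value at least $\delta/(32\Lambda^3\log^4N)$.*

*Proof:* (i) Take a labeling that satisfies every edge. If the left vertex $x$ has type $s$ and label $a$, let $u_{x,i}$ equal $\xi_x$ in the cell $(s,a,i)$, and zero elsewhere. Define $v_{y,j}$ in the same way for right vertices. These vectors have $\|\cdot\|_{1,\infty}$-norm at most 1.

If $xy$ is an edge, then $u_{x,i}^TW_0v_{y,j}=\Lambda H^{st}_{ij}$. Otherwise this number is either $0$ or $\Lambda H^{st}_{ij}\,\xi_x^TG^{st}\xi_y$. In every case it is within 1 of the corresponding entry of $M$. Now apply (6) and Lemma 4.2.

(ii) Theorem 4.5 applies with $C=\Lambda+1-\delta$. It gives vectors $u_{x,i}$ and $v_{y,j}$ of $\|\cdot\|_{1,\infty}$-norm at most $\beta\le2\Lambda\log^2N$. Set these vectors to zero for the rows and columns outside the selected subsets.

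For a left vertex $x$ of type $s$, define
$$p_x(a)=\frac1{\beta N}\sum_{i,i'\in[N]}\big\|u_{x,i}[(s,a,i')]\big\|_\infty .$$
Define $p_y$ in the same way for right vertices. We have $\sum_ap_x(a)\le1$. So we can label the vertices independently, giving each vertex $x$ the label $a$ with probability at least $p_x(a)$.

Fix an edge $xy$ with types $s,t$. Let $U$ and $V$ have rows $u_{x,i}$ and $v_{y,j}$. Every entry in the block of this edge satisfies $H^{st}_{ij}B_{(x,i),(y,j)}\ge\delta$. Sum this over the selected rows and columns, and use Theorem 4.5, Lemma 5.2(i) and (6). We get
$$\frac{\delta N^2}4\le\langle H^{st},UW_0V^T\rangle+8N^{2-1/50}+\beta^2N.\tag{7}$$

Split the inner product according to the types $(s',t')$ of the blocks of $W_0$.

- **Case 1: $(s',t')\ne(s,t)$.** Fix labels $a,b$ and positions $h,h'\in[q]$. Let $X$ consist of the columns of $U$ at position $h$ in the cells $(s',a,\cdot)$. Let $Y$ consist of the columns of $V$ at position $h'$ in the cells $(t',b,\cdot)$. The rows of $X$ and $Y$ have $\ell_1$-norm at most $\beta$. The contribution of these indices is either zero or $\Lambda G^{s't'}_{hh'}\langle H^{st},XH^{s't'}Y^T\rangle$. By Lemma 5.2(ii), all such contributions total at most $(TL)^2\Lambda\beta^2N^{7/4}$.

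- **Case 2: $(s',t')=(s,t)$.** We have $|\xi^TG^{st}\zeta|\le\|\xi\|_\infty\|\zeta\|_\infty$ for all $\xi,\zeta$. So these blocks contribute at most $\Lambda\beta^2N^2\sum_{(a,b)\in\pi_{st}}p_x(a)p_y(b)$.

For large $c_1$, Case 1 and the last two terms of (7) together are at most $\delta N^2/8$. Therefore
$$\sum_{(a,b)\in\pi_{st}}p_x(a)p_y(b)\ge\frac{\delta}{8\Lambda\beta^2}\ge\frac\delta{32\Lambda^3\log^4N}.$$
Thus the random labeling satisfies every edge with at least this probability. ∎

Let $P$ be the set of rows of $A$, with the maximum norm. Then
$$\operatorname{err}_{k+1}(A)\le R_k^{opt}(P)\le\operatorname{err}_k(A),$$
since a $k$-flat lies in a subspace of dimension $k+1$. So Lemma 5.4 gives the same gap for $R_k^{opt}(P)$ as for $\operatorname{err}_k(A)$.

### 5.3 Fixed $k$

Use the trivial tagging $q=1$, $\xi_x=G^{st}=1$, $\Lambda=2$, $\mu=1$. Up to sign, the entries of $M$ are then 3 on edges and 1 on non-edges, while the intended approximation takes the values 2 and 0.

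Let $\gamma>0$ be a small absolute constant, let $k$ be large, and put $\delta=k^{-\gamma}$. Apply Lemma 5.1 with $\sigma=\delta^2$. Then $Q/\delta=k^{O(\gamma)}$. Put $N=\lfloor k/(TL)\rfloor$, and use dummy cells for the remaining coordinates. If $\gamma$ is small enough, then $N\ge(Q/\delta)^{c_1}$. For large $k$ we also have $\sigma<\delta/(256\log^4N)$.

By Lemma 5.4, the optimum is at most $1+1/N$ if the formula is satisfiable,Aand more than $3-\delta$ if it is not. The ratio exceeds $3-\delta-3/N\ge3-k^{-\gamma/2}$. For fixed $k$, the reduction takes polynomial time. We have proved:

**Theorem 5.5** *There are constants $c>0$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate within a factor $3-k^{-c}$ the $k$-flat radius of a set of rational points in $\ell_\infty^d$, where $d$ is part of the input. The same holds for $\operatorname{err}_k$ of a rational matrix.*

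For fixed $k$, the algorithm of Section 3 uses numbers of polynomial length, since it nests only a bounded number of linear programs. Taking $\varepsilon=2/(k+2)$ in Theorem 3.2 gives:

**Corollary 5.6** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\alpha\ge1$ be a constant. The $k$-flat radius in $\ell_\infty^d$ has a polynomial-time $\alpha$-approximation for every fixed $k$ if and only if $\alpha\ge3$. The same holds for $\operatorname{err}_k$.*

### 5.4 Growing $k$

When $k$ may grow, the tags can distinguish edges from non-edges, and the strength is no longer limited to 2.

Given a formula of large size $n_0$, put $\Lambda=\lceil\log n_0\rceil$ and $\delta=1$. Apply Lemma 5.1 with $\sigma=\Lambda^{-4}$. The game has $n_1\le n_0^{O(\log\Lambda)}$ edges. Let $m=\lceil2\Lambda^2\ln(2n_1)\rceil=\Lambda^{O(1)}$.

Give each edge $e$ a word $\chi_e\in\{\pm1\}^m$, so that $|\langle\chi_e,\chi_{e'}\rangle|\le m/\Lambda$ whenever $e\ne e'$. By Hoeffding's inequality, each word excludes at most a $1/n_1$ fraction of the cube. So the words can be chosen greedily.

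Take $q=Tm$, and view a tag as $T$ blocks of length $m$. Block $t$ of $\xi_x$ is the word of the edge joining $x$ to its neighbor of type $t$, or zero if there is no such neighbor. Define $G^{st}$ by
$$\xi^TG^{st}\zeta=\frac1m\,\big\langle\text{block $t$ of }\xi,\ \text{block $s$ of }\zeta\big\rangle.$$
If $xy$ is an edge, both blocks contain its word. If not, either one block is zero, or the two blocks contain the words of different edges. So this is a tagging of strength $\Lambda$, with $\mu=0$.

Take $N=\lceil Q^{c_1}\rceil$ and $k=TLNq$. Then $k\le\Lambda^{c_2}$ for an absolute constant $c_2$, and the reduction takes time $2^{(\log n_0)^{O(1)}}$. For large $n_0$ we have $\sigma<1/(32\Lambda^3\log^4N)$. By Lemma 5.4, the optimum is at most 2 if the formula is satisfiable, and more than $\Lambda$ if it is not.

For $c\le1/(2c_2)$ we have $k^c\le\sqrt\Lambda$. So an $O(k^c)$-approximation decides satisfiability of all large formulas. Moreover, $2^{2^{k^c}}=2^{n_0^{o(1)}}$. This gives:

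**Theorem 5.7** *There is a constant $c>0$ with the following property. Suppose that an algorithm, given $k$ as part of its input, approximates the $k$-flat radius in $\ell_\infty^d$, or $\operatorname{err}_k$, within a factor $O(k^c)$.*

*(i) If it runs in time $2^{2^{k^c}}$ times a polynomial in the input length, then 3CNF formulas of size $n_0$ can be decided in time $2^{n_0^{o(1)}}$. In particular, the Exponential Time Hypothesis fails.*

*(ii) If it runs in polynomial time, then every problem in NP has a quasi-polynomial algorithm.*

## 6 Conclusions

Linear running time for fixed $k$ carries over from the Euclidean norm to the maximum norm. Under standard complexity assumptions, it does so at two unavoidable costs. The ratio $1+\varepsilon$ must be replaced by a number that tends to 3, and the dependence on $k$ must be doubly exponential in a power of $k$.

Several questions remain. For a given large $k$, we locate the threshold only between $3-k^{-c}$ and $3-2/(k+2)$, and our constant $c$ is very small. The threshold for lines is open. The time needed for ratio $3+\varepsilon$, with $\varepsilon$ fixed, has a dependence on $k$ between $2^{2^{k^c}}$ and $2^{2^{O(k)}}$. Finally, Lemma 5.4 tolerates $\sqrt k$ extra dimensions, but not a constant multiple of $k$. What is the best ratio if the algorithm may return a flat of dimension $2k$?
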